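# Hypercycle facets of the disjunctively constrained knapsack polytope: structure and recognition

Claude

*Autonomous unpublished manuscript*

**Abstract** Ben Salem, Taktak, Mahjoub and Ben-Abdallah introduced the hypercycle inequalities for the knapsack problem with a conflict graph. Their facet characterization asks for affinely independent tight solutions, but does not say when these exist. We prove that the support of a facet defining hypercycle inequality induces either a chordless odd cycle, or a König–Egerváry graph whose stability number exceeds the right-hand side by one or two. From this we derive necessary and sufficient facet conditions. They can be checked in polynomial time when the support induces a bipartite graph. For arbitrary graphs they can be checked in time $2^{O(q^2\log q)}$ times a polynomial, where $q$ is the largest number of hyperedges of the hypercycle through one item. When neither $q$ nor the graph is restricted, recognizing hypercycle facets is strongly NP-complete.

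**Keywords** Knapsack problem · Conflict graph · Hypercycle inequality · Facet · König–Egerváry graph · Fixed-parameter tractability

## 1 Introduction

An instance of the *Disjunctively Constrained Knapsack Problem* (DCKP) consists of items with weights and profits, a capacity, and a conflict graph on the items. One seeks a most profitable stable set whose weight is within the capacity. The problem contains both the knapsack problem and the stable set problem. It is due to Yamada et al. (2002). Pferschy and Schauer (2009) treat special classes of graphs, and Coniglio et al. (2021) give an exact algorithm for general graphs.

The polytope of the DCKP was first studied by Ben Salem et al. (2018), and further cuts were proposed by Luiz et al. (2021). Ben Salem et al. combine conflicts and minimal covers into *hypercycle inequalities*. Their Theorem 7 characterizes those that define facets. Its central condition requires as many affinely independent tight solutions as there are items in the support. It gives no way to decide this, and the tight solutions can be exponentially many. Their Theorem 8 is explicit, but it is only sufficient, and it requires each item to lie in at most two hyperedges. We know of no later refinement of these theorems.

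Related results exist for neighboring polytopes. Without conflicts, Balas (1975) characterizes the facets with 0–1 coefficients, which gives a polynomial test. Chen and Zhu (2022) extend the test to any fixed number of distinct positive coefficients, and prove that recognizing arbitrary knapsack facets is $D^p$-complete. For independence systems, facet families and sufficient conditions are given by Euler et al. (1987), Laurent (1989) and Fouilhoux et al. (2009).

We strengthen Theorem 7 of Ben Salem et al. as follows. Let $x(W)\le r$ be a hypercycle inequality, let $G[W]$ be the conflict graph induced by its support, and let $\alpha$ be the stability number of $G[W]$. Let $q$ be the largest number of hyperedges of the hypercycle through one item.

- If the inequality defines a facet, then $G[W]$ is a chordless odd cycle, or a König–Egerváry graph with $\alpha-r\in\{1,2\}$ (Theorem 1). This holds for every $q$ and all weights.
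- If $G[W]$ is bipartite with a unique maximum stable set and $r=\alpha-1$, then affine independence can be replaced by a condition on pairs of items (Theorem 2).
- In general, the facets are characterized by minimum-weight stable set problems in explicitly constructed bipartite subgraphs, and one rank computation (Theorem 3). The resulting test is polynomial for bipartite $G[W]$, and fixed-parameter tractable in $q$ for all graphs (Theorem 4).
- Without these restrictions, recognition is strongly NP-complete (Theorem 5).

Section 2 gives the formulation and recalls the earlier characterization. Section 3 contains the facial study. Section 4 treats recognition, and ends with an extension to inequalities with general coefficients. Section 5 lists open questions.

## 2 Formulation and polyhedral analysis

Let $V=\{1,\dots,n\}$ be the set of items, $G=(V,E)$ the conflict graph and $c$ the capacity. Item $i$ has profit $p_i$ and integer weight $w_i$, with $0\le w_i\le c$. The DCKP is the program

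$$\max \sum_{i\in V}p_ix_i \tag{1}$$

$$\sum_{i\in V}w_ix_i\le c, \tag{2}$$

$$x_i+x_j\le 1\quad\text{for all } ij\in E, \tag{3}$$

$$x\in\{0,1\}^V. \tag{4}$$

As in Ben Salem et al. (2018), $E$ is assumed to contain every pair $ij$ with $w_i+w_j>c$. We write $x(S)=\sum_{i\in S}x_i$, and $x^S$ for the incidence vector of $S$. A *solution* is a stable set of weight at most $c$, and a *cover* is a set of weight greater than $c$. The convex hull DCKP($G$) of the solutions is full dimensional, since the empty set and all singletons are solutions.

A *hyperedge* is a minimal set that is not a solution. It is either an edge of $G$ or a stable minimal cover with at least three items. In the second case we call it *large*. A *hypercycle* is a sequence $(v_1,E_1,v_2,\dots,v_k,E_k,v_1)$ of items and hyperedges with $\{v_i,v_{i+1}\}\subseteq E_i$, indices being taken modulo $k$. Repetitions are allowed, and hyperedges are counted with multiplicity.

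Let $W=\bigcup_iE_i$, let $\rho_j$ be the number of indices $i$ with $j\in E_i$, and let $q=\max_j\rho_j$. Suppose that $q$ does not divide $k$, and put $\tau=\lceil k/q\rceil$ and $r=|W|-\tau$. A solution omits an item of each $E_i$, and hence at least $\tau$ items of $W$. This gives the *hypercycle inequality*

$$x(W)\le r. \tag{5}$$

We have $\tau\ge2$ because $k>q$, and $r\ge1$ because singletons are solutions. Thus $|W|\ge3$.

A solution $T\subseteq W$ with $|T|=r$ is called *tight*. The following lemma restates Theorem 7 of Ben Salem et al. (2018).

**Lemma 1** *Inequality (5) defines a facet of DCKP(G) if and only if*

*(C1) for every $j\in V\setminus W$ there is a tight solution $T$ such that $T\cup\{j\}$ is a solution, and*

*(C2) every linear equation on $\mathbb R^W$ satisfied by all tight solutions is a multiple of $x(W)=r$.*

*Proof* A solution lies on the face exactly when its intersection with $W$ is tight. If (C1) or (C2) fails, the face therefore satisfies an equation that is not a multiple of $x(W)=r$. Conversely, take any equation of the face. By (C1) its coefficients outside $W$ vanish, and by (C2) it is a multiple of $x(W)=r$. □

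Throughout, $N(I)$ is the set of neighbors of $I$ that belong to $W$, and $\alpha$ is the stability number of $G[W]$. Fix a maximum matching $M$ of $G[W]$. Its edges and its uncovered nodes partition $W$ into $|W|-|M|$ cliques, which we call *blocks*. The graph $G[W]$ is *König–Egerváry* if $\alpha=|W|-|M|$, that is, if some stable set meets every block. Bipartite graphs have this property.

## 3 Hypercycle facets

### 3.1 Structure of the support

We begin with three facet defining hypercycle inequalities, all with unit weights.

1. Let $G$ be a chordless cycle of length $2r+1$, and $c=n$. Its edges give the odd-cycle inequality.
2. Let $n=4$, $c=2$ and $E=\{\{1,4\}\}$. The hyperedges $\{1,2,3\}$, $\{2,3,4\}$, $\{1,4\}$, also used by Ben Salem et al., give $x(V)\le2$. Here $\alpha=r+1$.
3. Let $n\ge4$, $c=n-2$ and $E=\emptyset$. The $n$ hyperedges $V\setminus\{i\}$ give $q=n-1$ and $x(V)\le n-2$. Here $\alpha=r+2$.

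In the last two examples the graph is König–Egerváry. We will show that these three types are the only ones. First we bound the number of large hyperedges, which equals $q+1$ in the third example.

**Lemma 2** *If (5) defines a facet, then at most $2q-1$ of $E_1,\dots,E_k$ are large.*

*Proof* Let $v$ be a heaviest item of $W$. By (C2), some tight solution $T$ contains $v$. Each $E_i\setminus T$ is nonempty, and

$$\sum_{i=1}^k|E_i\setminus T|=\sum_{j\in W\setminus T}\rho_j\le q\tau\le k+q-1.$$

So $|E_i\setminus T|\ge2$ for at most $q-1$ indices. Every large $E_i$ that avoids $v$ is among these. Indeed, $E_i\setminus T=\{j\}$ would give $w(E_i)\le w(T)-w_v+w_j\le c$. Finally, at most $q$ of the $E_i$ contain $v$. □

The next proof uses critical stable sets, in the tradition of Nemhauser and Trotter (1975) and Zhang (1990). It also uses a theorem of Tutte (1953): if every stable set $J$ of a graph has at least $|J|$ neighbors, then the nodes can be partitioned into edges and odd cycles. Alternative (a) is familiar from the stable set polytope; see Lipták and Lovász (2000).

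**Theorem 1** *If (5) defines a facet of DCKP(G), then either*

*(a) $G[W]$ is a chordless cycle of length $2r+1$, or*

*(b) $G[W]$ is a König–Egerváry graph and $\alpha-r\in\{1,2\}$.*

*Proof* For a stable set $I\subseteq W$, put $d(I)=|I|-|N(I)|$. Among the stable sets maximizing $d$, let $A$ be minimal under inclusion. Put $B=N(A)$ and $R=W\setminus(A\cup B)$.

For $X\subseteq B$ we have
$$d(A)\ge d(A\setminus N(X))\ge d(A)-|A\cap N(X)|+|X|.$$
By Hall's theorem, $B$ can be matched into $A$. Also, $d(A\cup J)\le d(A)$ gives

$$|N(J)\cap R|\ge|J|\quad\text{for every stable set }J\subseteq R. \tag{6}$$

Hence, for a tight solution $T$, both the integer
$$\ell(T)=|A|-|T\cap(A\cup B)|$$
and the number $|R|/2-|T\cap R|$ are nonnegative. Their sum is
$$\delta=|A|+|R|/2-r=\tfrac12\big(|W|+d(A)\big)-r,$$
which does not depend on $T$. In particular $0\le\ell(T)\le\delta$. Since $N(T\cap A)\subseteq B\setminus T$, we also have

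$$d(T\cap A)\ge d(A)-\ell(T). \tag{7}$$

*Claim 1. If $\ell(T)=\delta$ for some tight $T$, then $G[W]$ is König–Egerváry and $\alpha=r+\delta$.*

The set $J=T\cap R$ has $|R|/2$ elements. By (6) and Hall's theorem, it can be matched onto $R\setminus J$. So the complement of the stable set $A\cup J$ can be matched into $A\cup J$. As $|A\cup J|=r+\delta$, the claim follows.

*Claim 2. Let $v$ be a heaviest item of $W$. Every tight $T$ containing $v$ satisfies*

$$2\delta\le1+\ell(T)+|A\cap\{v\}|. \tag{8}$$

Let $I=(T\cap A)\setminus\{v\}$. Define $y\in\mathbb R^W$ to be $0$ on $I$, $1$ on $N(I)$, and $1/2$ elsewhere. Clearly $y(E_i)\ge1$ when $E_i$ is an edge. For every $j\in W$ we have $w(I\cup\{j\})\le w(T)\le c$. So a large $E_i$ has at least two items outside $I$, and again $y(E_i)\ge1$.

Summing over $i$ gives $y(W)\ge k/q>\tau-1$. The integer $2y(W)=|W|-d(I)$ is therefore at least $2\tau-1$. Equivalently, $|W|+d(I)\le2r+1$. By (7), $d(I)\ge d(A)-\ell(T)-|A\cap\{v\}|$, and (8) follows.

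By (C2) there is a tight solution $T$ containing $v$. Since $\ell(T)\le\delta$, inequality (8) yields $\delta\le2$. We distinguish three cases.

*Case 1: $R=\emptyset$.* Then $\ell(T)=\delta$, and Claim 1 applies.

*Case 2: $R\ne\emptyset$ and $A\ne\emptyset$.* By (C2), $\ell$ is not constant on the tight solutions. Hence $\delta\in\{1,3/2,2\}$. If $\delta=1$, then $\ell$ takes the value 1. If $\delta=2$, then (8) gives $\ell(T)=2$. In both cases Claim 1 applies.

Suppose $\delta=3/2$. Then $\ell$ takes exactly the values 0 and 1, and (8) forces $v\in A$. Take a tight $T'$ with $\ell(T')=0$. By (7) and the minimality of $A$, we have $A\subseteq T'$, so $v\in T'$. Now (8) applied to $T'$ reads $3\le2$, a contradiction.

*Case 3: $A=\emptyset$.* Then $R=W$ and $\ell=0$, and (8) gives $\delta\le1/2$. If $\delta=0$, Claim 1 applies.

If $\delta=1/2$, then $|W|=2r+1$. By (6) and Tutte's theorem, $W$ has a partition into edges and odd cycles. A stable set has at most $\lfloor|K|/2\rfloor$ nodes in a part $K$, and these bounds sum to at most $r$. Thus every tight solution attains every bound. By (C2) there is only one part, which is a Hamiltonian odd cycle. This cycle has exactly $|W|$ stable sets of size $r$, so by (C2) all of them are tight. Any two nonconsecutive nodes lie together in one of them. Hence the cycle has no chord, and (a) holds.

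Whenever Claim 1 applies, it remains to exclude $\alpha=r$. In that case every tight solution would satisfy $x(K)=1$ for each block $K$. This contradicts (C2), since $|K|\le2<|W|$. □

### 3.2 Bipartite subgraphs

In Sects. 3.2 and 3.3, up to Proposition 1, we assume that alternative (b) holds. We do not assume that (5) defines a facet. Our aim is to describe the affine hull of the tight solutions without listing them.

We start with an uncrossing lemma. Related arguments occur in the minimization of submodular functions over restricted families (Goemans and Ramakrishnan 1995). Two elements are *twins* for a family of sets if they belong to the same members.

**Lemma 3** *Let $\mathcal F$ be a family of subsets of a finite set $\Omega$. Suppose that whenever $X,X'\in\mathcal F$ intersect, at least one of $X\cap X'$ and $X\cup X'$ is in $\mathcal F$. Then the incidence vectors of $\mathcal F$ span the space of all vectors that vanish outside $\bigcup\mathcal F$ and agree on twins.*

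*Proof* We show by induction on $t\ge1$ that the span contains the incidence vector of every intersection of $t$ members. For $t\ge2$, write the intersection as $X\cap X'\cap Z$, where $Z$ is the intersection of the other $t-2$ members ($Z=\Omega$ if $t=2$). If $X\cap X'$ is empty or belongs to $\mathcal F$, we are done. Otherwise $X\cup X'\in\mathcal F$, and induction applies to each term on the right of
$$x^{X\cap X'\cap Z}=x^{X\cap Z}+x^{X'\cap Z}-x^{(X\cup X')\cap Z}.$$

The incidence vector of a class of twins in $\bigcup\mathcal F$ is a coordinatewise product of vectors $x^X$ and $\mathbf 1-x^X$, with at least one factor of the first kind. Expanding the product shows that it lies in the span. The reverse inclusion is clear. □

An equation is *short* if it has one of the forms
$$x_i=0,\qquad x_i=1,\qquad x_i=x_j,\qquad x_i+x_j=1,$$
where $i$ and $j$ are distinct items of $W$. In the following case, (C2) needs to be checked only for short equations.

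**Theorem 2** *Suppose that $G[W]$ is bipartite, that it has a unique maximum stable set, and that $r=\alpha-1$. Then (5) defines a facet of DCKP(G) if and only if (C1) holds and no short equation is satisfied by all tight solutions.*

*Proof Necessity.* This follows from Lemma 1, since $|W|\ge3$.

*Sufficiency.* Let $A$ be the maximum stable set, and let $\mathcal F$ consist of the sets $U=T\triangle A$ with $T$ tight. For each component $K$ of $G[U]$, the set $A\triangle K$ is stable and differs from $A$, so it is smaller than $A$. These losses add up to $\alpha-r=1$. Hence $G[U]$ is connected. It follows that $U\cap A$ lies in one color class of $G[W]$ and $U\setminus A$ in the other.

If $U,U'\in\mathcal F$ intersect, this assignment of color classes is the same for both. Let $X$ be $U\cap U'$ or $U\cup U'$. Then $X\setminus A$ is stable, and its neighbors in $A$ belong to $X$. So $A\triangle X$ is stable, and it has size at most $r$ because $X\ne\emptyset$. The two stable sets obtained in this way have total size $2r$ and total weight at most $2c$. One of them is therefore tight, and Lemma 3 applies to $\mathcal F$.

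As no short equation holds, $\mathcal F$ covers $W$ and has no two distinct twins. Its incidence vectors thus span $\mathbb R^W$. Changing signs on $A$, so do the vectors $x^T-x^A$ with $T$ tight. The tight solutions therefore have affine dimension $|W|-1$, which is (C2). □

For general supports we apply Lemma 3 locally. A *piece* is a set $Y\subseteq W$ that meets exactly $r$ blocks and induces a bipartite graph. For $I,J\subseteq W$, let
$$\mu_Y(I,J)=\min\{w(T): T\text{ stable},\ |T|=r,\ I\subseteq T\subseteq Y\setminus J\},$$
with $\min\emptyset=+\infty$. Stable subsets of $Y$ have at most $r$ elements. So $\mu_Y(I,J)$ is a minimum over a face of the stable set polytope of a bipartite graph, and it can be computed in polynomial time by linear programming.

A 0–1 assignment to one or two variables is described by the sets $I$ and $J$ of variables receiving 1 and 0. A short equation is *forced in $Y$* if $\mu_Y(I,J)>c$ for every assignment to its variables that violates it. Let $\mathcal A(Y)\subseteq\mathbb R^W$ be the solution set of the short equations forced in $Y$.

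**Lemma 4** *For every piece $Y$, the space $\mathcal A(Y)$ is the affine hull of the tight solutions contained in $Y$.*

*Proof* A short equation is forced exactly when all these solutions satisfy it. If there are none, then $\mathcal A(Y)=\emptyset$. Otherwise let $(P,Q)$ be a bipartition of $G[Y]$. For tight $T,T'\subseteq Y$, the sets
$$(T\cap T'\cap P)\cup\big((T\cup T')\cap Q\big)\quad\text{and}\quad\big((T\cup T')\cap P\big)\cup(T\cap T'\cap Q)$$
are stable, and their incidence vectors sum to $x^T+x^{T'}$. So both have size $r$, and one of them is tight.

Let $o$ be a new element. We have just shown that the sets $(T\triangle P)\cup\{o\}$, with $T\subseteq Y$ tight, satisfy the hypothesis of Lemma 3 on $W\cup\{o\}$. Their affine hull is the intersection of their linear span with the hyperplane $y_o=1$. It is therefore defined by equations of the forms $y_i=0$, $y_i=1$ and $y_i=y_j$. Substituting $y_i=1-x_i$ on $P$ and $y_i=x_i$ on $W\setminus P$ turns these into short equations. □

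### 3.3 General supports

A family of pieces is *complete* if every tight solution lies in one of them. When $G[W]$ is bipartite, the unions of $r$ blocks form a complete family. There are at most $n^2$ such unions, because there are $\alpha\le r+2$ blocks. For other graphs, we first use the hypercycle to arrange the relevant items in a few lists.

**Lemma 5** *Suppose that at most $2q-1$ of the $E_i$ are large. Let $Z$ be a union of $r$ blocks, and let $\mathcal S$ be the family of stable subsets of $Z$ of size $r$. In polynomial time one can either find that $\mathcal S=\emptyset$, or compute at most $12q$ disjoint ordered lists of items of $Z$ such that every member of $\mathcal S$ is a union of initial segments of these lists.*

*Proof* The members of $\mathcal S$ are the stable subsets of $Z$ meeting every block of $Z$. They are the solutions of a 2-SAT formula. So we can test whether $\mathcal S=\emptyset$. If not, we can compute the set $Z_1$ of items in all members, and the set $F$ of items in some but not all members. The set $F$ is a union of edges of $M$. Write $u'$ for the mate of $u\in F$.

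Let $\Gamma$ be the multigraph formed by those $E_i$ that are edges. Fix $T\in\mathcal S$ and put $S=W\setminus T$, so that $|S|=\tau$. Let $e_1$ and $e_2$ count the edges of $\Gamma$ with exactly one and exactly two ends in $S$. Then
$$e_1+e_2\ge k-(2q-1)\ge q\tau-(3q-2),\qquad e_1+2e_2\le q\tau.$$
Hence $e_1\ge q\tau-(6q-4)$. At most $q(\tau-|F|/2)$ of these $e_1$ edges meet $S\setminus F$. Each of the others joins $S\cap F$ to $T$. Its end in $T$ is adjacent to an item of $F$, so that end is not in $Z_1$, and it belongs to $F$.

Thus $\Gamma[F]$ has at least $q|F|/2-(6q-4)$ edges. If $g(u)$ is the degree of $u$ in $\Gamma[F]$, we obtain

$$\sum_{u\in F}\big(q-g(u)\big)\le12q-8. \tag{9}$$

Build a directed multigraph $D$ on $F\cup\{o\}$, where $o$ is a new node and loops are allowed. For each edge $uv$ of $\Gamma[F]$, add the arcs $(u,v')$ and $(v,u')$. For each $u\in F$, add $q-g(u)$ copies of both $(u,o)$ and $(o,u')$. Every node of $F$ has indegree and outdegree $q$. Both degrees of $o$ equal the sum in (9).

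We claim that $D$ is weakly connected. Suppose that a component $C$ avoids $o$. For $u\in C$ we have $g(u)=g(u')=q$, so every $E_i$ through $u$ or $u'$ is an edge of $\Gamma[F]$. Such an edge $uv$ gives $v'\in C$, and such an edge $u'v$ gives $v\in C$. Therefore every $E_i$ that meets $C\cup\{u':u\in C\}$ is contained in it. A hypercycle is connected, so this set equals $W$. Then $|W|$ is even, no $E_i$ is large, and $k=q|W|/2$. This is impossible, since $q$ does not divide $k$.

So $D$ has an Euler tour. Cutting it at $o$ gives at most $12q-8$ walks covering $F$. If $(u,z)$ is an arc inside $F$, every member of $\mathcal S$ containing $u$ also contains $z$. Hence each member meets each reversed walk in an initial segment. This remains true when we keep only one occurrence of each item among all the walks. Finally, add $Z_1$ as one more list. □

The next lemma is an algorithmic relative of the box covering theorem of Bárány and Lehel (1987). Branching on a cycle of paths in order to reach a bipartite structure is also used by Kim et al. (2022, Sect. 3.2).

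**Lemma 6** *Let $L_1,\dots,L_s$ be disjoint ordered lists of nodes of a graph. In time $(2s)^{s^2}$ times a polynomial, one can compute at most $(2s)^{s^2}$ subsets of $\bigcup_iL_i$, each inducing a bipartite graph, such that every stable union of initial segments lies in one of them.*

*Proof* Shorten each list to its longest stable initial segment. Call two lists *linked* if an edge joins them. If the graph of links is bipartite, output the union of the lists. Otherwise renumber the lists so that $L_1,\dots,L_h$ is an odd cycle of links, and put $L_{h+1}=L_1$.

For $0\le t\le|L_i|$, let $f_i(t)$ be the length of the longest initial segment of $L_{i+1}$ having no neighbor among the first $t$ nodes of $L_i$. Put $f=f_h\circ\dots\circ f_1$. Let $t^*$ be the largest $t\le|L_1|$ with $f(t)\ge t$; the value $t=0$ qualifies.

For each $t_1\in\{t^*,t^*+1\}$ with $t_1\le|L_1|$, define $t_{i+1}=f_i(t_i)$ for $i=1,\dots,h$. For each such $t_1$ and each $i\le h$, create a subproblem by shortening $L_i$ to length $t_i$ and $L_{i+1}$ to length $t_{i+1}$. This destroys one link and creates none. The recursion therefore has depth at most $\binom s2$ and at most $2s$ branches per node.

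It remains to show that every stable union $T$ of initial segments survives in some subproblem. Put $z_i=|T\cap L_i|$, so that $z_{h+1}=z_1$. Since $T$ is stable,
$$z_i\ge t_i\ \Longrightarrow\ z_{i+1}\le t_{i+1}.$$
If $T$ survives in no subproblem, then also
$$z_i\le t_i\ \Longrightarrow\ z_{i+1}>t_{i+1}.$$
Apply these implications alternately, and recall that $h$ is odd. If $z_1\le t^*$, starting from $t_1=t^*$ gives $z_1>f(t^*)\ge t^*$. If $z_1>t^*$, starting from $t_1=t^*+1$ gives $z_1\le f(t^*+1)\le t^*$. Both are contradictions. □

**Proposition 1** *Suppose that alternative (b) of Theorem 1 holds and that at most $2q-1$ of the $E_i$ are large. Then a complete family of at most $n^2\,2^{O(q^2\log q)}$ pieces can be computed in time $2^{O(q^2\log q)}$ times a polynomial.*

*Proof* Every tight solution lies in one of the at most $n^2$ unions of $r$ blocks. Apply Lemmas 5 and 6 to each union. Discard the resulting sets that meet fewer than $r$ blocks, since they contain no tight solution. □

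We can now characterize the facets among all hypercycle inequalities.

**Theorem 3** *A hypercycle inequality (5) defines a facet of DCKP(G) if and only if one of the following holds.*

*(a) $G[W]$ is a chordless cycle of length $2r+1$, its $|W|$ stable sets of size $r$ all have weight at most $c$, and each $j\in V\setminus W$ forms a solution with one of them.*

*(b) $G[W]$ is König–Egerváry, $\alpha-r\in\{1,2\}$, and at most $2q-1$ of the $E_i$ are large. Moreover, for a complete family $\mathcal Y$ of pieces,*

- *(b1) $\min_{Y\in\mathcal Y}\mu_Y(\emptyset,N(j))\le c-w_j$ for every $j\in V\setminus W$, and*
- *(b2) the union of the spaces $\mathcal A(Y)$, $Y\in\mathcal Y$, has affine dimension $|W|-1$.*

*Conditions (b1) and (b2) do not depend on the complete family chosen.*

*Proof* For any complete family, (b1) is equivalent to (C1) by the definition of $\mu_Y$. By Lemma 4, (b2) is equivalent to (C2).

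*Necessity.* Apply Theorem 1 and Lemmas 1 and 2. If $G[W]$ is an odd cycle, (C2) requires all its $|W|$ stable sets of size $r$ to be tight, and (C1) gives the rest of (a). Otherwise Proposition 1 supplies a complete family, and (b) follows.

*Sufficiency.* Under (b), both conditions of Lemma 1 hold. Under (a), (C1) holds. Moreover, for any two consecutive nodes of the cycle, there are two tight solutions that differ only by exchanging these nodes. An equation satisfied by all tight solutions thus has equal coefficients, which gives (C2). □

## 4 Recognition algorithms

The *recognition problem* takes a DCKP instance and a hypercycle, and asks whether (5) defines a facet. Let $L$ be the binary length of this input.

### 4.1 An exact test

**Algorithm 1: Recognition of hypercycle facets**

1. If $G[W]$ is a chordless cycle of length $2r+1$, answer according to Theorem 3(a).
2. Otherwise compute a maximum matching of $G[W]$. Answer *no* unless $G[W]$ is König–Egerváry, $\alpha-r\in\{1,2\}$, and at most $2q-1$ of the $E_i$ are large.
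3. If $G[W]$ is bipartite, let $\mathcal Y$ consist of the unions of $r$ blocks. Otherwise obtain $\mathcal Y$ from Proposition 1.
4. Answer *yes* exactly when (b1) and (b2) hold.

**Theorem 4** *Algorithm 1 solves the recognition problem deterministically in time $2^{O(q^2\log q)}L^{O(1)}$. If $G[W]$ is bipartite, it runs in time $L^{O(1)}$ for every $q$.*

*Proof* Correctness follows from Theorem 3. In Step 2, the König–Egerváry property is a 2-SAT problem on the blocks, and when it holds, $\alpha$ is the number of blocks. Step 4 evaluates $O(n^2)$ values $\mu_Y$ for each piece. Each nonempty $\mathcal A(Y)$ is given by short equations, from which one reads off a 0–1 point and a basis of directions with entries in $\{0,\pm1\}$. Gaussian elimination on these vectors decides (b2). The total work is polynomial per piece. □

### 4.2 Hardness of the unrestricted problem

**Theorem 5** *The recognition problem is strongly NP-complete, even if $W=V$ and the hypercycle uses only one distinct large hyperedge. Under the Exponential Time Hypothesis, it cannot be solved in time $2^{o(q)}L^{O(1)}$.*

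*Proof* Since (5) is always valid, $n$ affinely independent solutions on its face certify a positive answer. So the problem is in NP.

We reduce from the question whether a graph $G_0=(U,E_0)$ has a stable set of size $t$, where $|U|\ge2$ and $1\le t\le|U|$. Put $B=U\cup\{z\}$ with $z$ new, $s=|B|$, and $A=\{a_0\}\cup\{a_b:b\in B\}$. The items are $V=A\cup B$. The conflicts are the edges of $E_0$ and the edges $ba_0$ and $ba_b$ for $b\in B$.

Items of $A$ have weight 2, items of $U$ have weight 1, and $z$ has weight $t+2$. Let $c=2s$. Any two items weigh at most $t+4\le c$, so the capacity creates no further conflicts. The set $A$ is a stable minimal cover, and hence a large hyperedge.

The hypercycle starts at $a_0$. For each $b\in B$ in turn, it goes to $b$, makes $s$ round trips along $ba_b$, and returns to $a_0$. It then goes to $a_z$ and back, using $A$ both times. Every item lies in $q=2s+2$ hyperedges, and $k=sq+2$. As $|V|=2s+1$, inequality (5) is $x(V)\le s$.

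A stable set of size $s$ that avoids $a_0$ takes one item from each pair $\{b,a_b\}$. It thus has the form
$$T_X=X\cup\{a_b:b\in B\setminus X\},$$
where $X\subseteq B$ is stable, and its weight is $c-|X\cap U|+t\,|X\cap\{z\}|$. If $G_0$ has no stable set of size $t$, no tight solution contains $z$, and (5) is not facet defining.

Suppose that $X_0\subseteq U$ is stable and has size $t$. Then the sets $A\setminus\{a\}$ for $a\in A$, the sets $T_{\{b\}}$ for $b\in U$, and $T_{X_0\cup\{z\}}$ are all tight. The first group spans $\mathbb R^A$. The restrictions of the other $s$ vectors to $B$ are linearly independent. So we have $|V|$ linearly independent tight solutions, and (5) defines a facet.

All weights and the capacity are at most $|V|$, which proves strong NP-completeness. Finally, $q=2|U|+4$. Under the Exponential Time Hypothesis, the stable set problem cannot be solved in time $2^{o(|U|)}$ (Impagliazzo et al. 2001). This gives the last assertion. □

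### 4.3 General coefficients

One may also divide the sum of the hyperedge inequalities by an integer $q'\ge2$ that is smaller than some $\rho_j$. For every hypercycle and every $q'\ge2$, rounding gives the valid inequality

$$\sum_{j\in W}\left\lceil\frac{\rho_j}{q'}\right\rceil(1-x_j)\ge\left\lceil\frac{k}{q'}\right\rceil. \tag{10}$$

This class contains (5), and it has further facets. Take four items of unit weight, $c=2$, and the conflicts $12$, $13$, $14$. Use each edge four times and the cover $\{2,3,4\}$ twice. Then $q'=6$ gives the facet $2x_1+x_2+x_3+x_4\le2$.

**Theorem 6** *At most $2(kn+1)(n+1)^{2q'-2}$ solutions $T\subseteq W$ satisfy (10) with equality. For fixed $q'$, one can list them and decide whether (10) defines a facet in polynomial time.*

*Proof* Let $T$ be such a solution, and put $S=W\setminus T$. Then
$$\sum_i|E_i\cap S|=\sum_{j\in S}\rho_j\le q'\lceil k/q'\rceil\le k+q'-1.$$
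Call $E_i$ *loose* if $|E_i\cap S|\ge2$. Every other $E_i$ meets $S$ exactly once. Hence the union $Z$ of the sets $E_i\cap S$ over the loose $E_i$ has at most $2q'-2$ elements. The set $Z$ determines which hyperedges are loose, and it determines $T$ on them.

If some large $E_i$ is not loose, choose such a hyperedge $C$ whose unique item $u$ in $S$ is as light as possible. Let $j$ lie in any large $E_i$ that is not loose. If $w_j<w_u$, then $j\in T$ by the choice of $u$. If $w_j\ge w_u$, then $j\in T$ exactly when $j\in C\setminus\{u\}$, because $j\in T\setminus C$ would give $w(T)\ge w(C)>c$. So the pair $(C,u)$ determines $T$ on all these hyperedges.

Each remaining $E_i$ is an edge with exactly one end in $T$. Once we know whether $v_1\in T$, following the hypercycle determines all of $T$. Counting the choices of $Z$, of $(C,u)$ or its absence, and of the status of $v_1$ gives the bound. Trying all choices lists the solutions. Lemma 1 holds for (10) with the same proof, and both its conditions can be checked on this list. □

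## 5 Concluding remarks

We have shown that, apart from odd cycles, hypercycle facets have König–Egerváry supports and right-hand side $\alpha-1$ or $\alpha-2$. This leads to a facet test that is polynomial on bipartite supports and fixed-parameter tractable in $q$, whereas the unrestricted problem is NP-complete.

Several questions remain open. There is a gap between the factor $2^{O(q^2\log q)}$ in Theorem 4 and the lower bound in Theorem 5. We do not know whether recognition is polynomial on perfect conflict graphs, or whether recognition for (10) is fixed-parameter tractable in $q'$. We have also not treated separation. Theorem 1 and Lemma 2 show that a separation routine aimed at facets needs to consider only the supports described above and at most $2q-1$ covers at a time.
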